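# A short proof of discounted-cost optimality for partially observable systems and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of two theorems of Hernández-Lerma and Romera on partially observable (PO) control. The first gives the Bellman equation and an optimal policy for a system on Borel spaces with compact action set, continuous dynamics and filter, and a nonnegative lower semicontinuous cost subject to a growth condition. The second gives the same conclusions for a continuous pointwise limit of additive-noise systems that share the growth condition and whose observation noise has a bounded continuous density. The proof applies the Bellman operator once to the lower semicontinuous envelope of the optimal cost. It needs no value iteration, no fixed point theorem, and no equivalence with a completely observable problem. It also removes from the second theorem a domination hypothesis and the need for a state-noise density.

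**Keywords:** Partially observable control systems; discounted cost; Bellman equation; lower semicontinuous envelope.

## 1 Introduction

Consider the partially observable (PO) system

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad y_t=G(x_t,\eta_t),\qquad t\in\mathbb N:=\{0,1,\dots\},\tag{1.1}$$

on Borel spaces, and the family of Euclidean systems

$$x_{t+1}=F_n(x_t,a_t)+\xi_t,\qquad y_t=G_n(x_t)+\eta_t,\qquad n\in\mathbb N\cup\{\infty\},\tag{1.2}$$

where

$$F_n\to F_\infty\quad\text{and}\quad G_n\to G_\infty\quad\text{pointwise.}\tag{1.3}$$

Under continuity, compactness and growth assumptions, Theorems 2.4 and 2.6 of Hernández-Lerma and Romera [7] solve the discounted-cost problem for (1.1) and for the limiting system $n=\infty$, respectively. We prove both, under the same numbers and with weaker hypotheses.

The shortest route to these results that we know in the literature has three stages.

1. Replace the PO problem with an equivalent completely observable one on a space of probability measures.
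2. Prove that the new transition law is weakly continuous. See [5, Chapter 4] and [4] for continuous filters, and [4] or the shorter proof in [8] for observation kernels continuous in total variation.
3. Solve the resulting Markov control problem by proving convergence of value iteration [3], or by a contraction argument in a complete space of semicontinuous functions [6, §8.5].

Our argument is more direct. Let $V^*$ be the optimal cost, $v$ its largest lower semicontinuous (l.s.c.) minorant, and $T$ the Bellman operator. Conditioning on the first observation gives $Tv\le V^*$. Since $Tv$ is l.s.c., this improves to $Tv\le v$. A policy $\pi^*$ that attains the minimum in $Tv$ then has a cost satisfying

$$V^*\le V(\pi^*,\cdot)\le Tv\le v\le V^*.\tag{1.4}$$

This chain gives optimality, semicontinuity and the Bellman equation together. For the limiting system, only the growth condition has to be passed to the limit, and the ordinary Fatou lemma does that.

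The closest earlier argument we know is that of Vega-Amaya and Luque-Vásquez [13, Lemma 4.1]. They apply $T$ to the envelope of the cost of a stationary policy in order to run policy iteration in a completely observable model, taking the optimality theorem as known. We apply that step to $V^*$ itself and so prove the optimality theorem. Envelopes are also used to avoid measurability questions in the weak dynamic programming principle of Bouchard and Touzi [2]. Bounding the cost of a policy by a nonnegative supersolution goes back at least to Strauch [12]. The weighted-norm uniqueness estimate [6], Bayes' formula [11], and Lemmas 3.2 and 3.3 (see [1, Chapter 7]) are standard. We include their proofs, so that no result of control theory is assumed.

The model and the theorems are stated in §2, and the proofs occupy §3 and §4. In §5 we compare them with the argument of [7].

## 2 The general PO system

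**Remark 2.1.** For a Borel space $E$, the set $\mathbb P(E)$ of probability measures on $E$ carries the weak topology and is again a Borel space. A stochastic kernel is a Borel map into $\mathbb P(E)$, and it is *weakly continuous* if this map is continuous. Integrating a nonnegative, jointly Borel function against a kernel gives a Borel function [1, Chapter 7]. Nonnegative functions may take the value $+\infty$.

The model consists of a state space $X$, an observation space $Y$, an action set $A$, a transition law $P(dx'|x,a)$, an observation kernel $Q(dy|x)$, a cost $c(x,a)$, and a discount factor $\alpha\in(0,1)$.

**Assumption 2.2.**

(a) *$X$ and $Y$ are Borel spaces, and $A$ is a nonempty compact metric space.*

(b) *$P$ and $Q$ are weakly continuous.*

(c) *$c$ is l.s.c., and $0\le c(x,a)\le Cw(x)$ for a constant $C>0$ and a continuous function $w:X\to[1,\infty)$.*

In (1.1) and (1.2), the noises are i.i.d. sequences, independent of each other and of $x_0$. For (1.1), $P(\cdot|x,a)$ and $Q(\cdot|x)$ are the laws of $F(x,a,\xi_0)$ and $G(x,\eta_0)$. If $F$ and $G$ are continuous, as in [7], then (b) holds by bounded convergence.

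**The PO control problem.** A policy $\pi$ consists of an action $a_0=\pi_0$ and Borel rules $a_t=\pi_t(y_1,\dots,y_t)$ for $t\ge1$. Given an initial law $\varphi\in\mathbb P(X)$, the vector $(x_0,x_1,y_1,\dots,x_t,y_t)$ has law

$$\varphi(dx_0)\prod_{j=1}^tP(dx_j|x_{j-1},a_{j-1})\,Q(dy_j|x_j).\tag{2.1}$$

For $N\in\mathbb N\cup\{\infty\}$, put

$$V^N(\pi,\varphi):=\sum_{t<N}\alpha^tE^\pi_\varphi[c(x_t,a_t)],\qquad V:=V^\infty,\qquad V^*(\varphi):=\inf_\pi V(\pi,\varphi).$$

As in the filter recursion of [7], which starts at $\varphi$ and is first updated with $y_1$, any information in $y_0$ is regarded as already included in $\varphi$. The case of a separately observed $y_0$ is treated at the end of §3.

**The filter and the Bellman operator.** Let $\widehat q(\cdot|\varphi,a)$ be the law of $y_1$ when $x_0$ has law $\varphi$ and $a_0=a$. A *filtering function* is a Borel map $H:\mathbb P(X)\times A\times Y\to\mathbb P(X)$ giving the conditional law of $x_1$ given $y_1$. That is, for all $(\varphi,a)$ and all Borel $h\ge0$,

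$$\iiint h(x',y)\,Q(dy|x')P(dx'|x,a)\varphi(dx)=\iint h(x',y)\,H(\varphi,a,y)(dx')\,\widehat q(dy|\varphi,a).\tag{2.2}$$

The filtering process is

$$\varphi_0=\varphi,\qquad\varphi_{t+1}=H(\varphi_t,a_t,y_{t+1}).\tag{2.3}$$

Its transition law $\widehat P(\cdot|\varphi,a)$ is the image of $\widehat q(\cdot|\varphi,a)$ under $H(\varphi,a,\cdot)$. Write

$$\widehat c(\varphi,a):=\int c(x,a)\,\varphi(dx),\qquad\widehat w(\varphi):=\int w\,d\varphi.$$

By (2.2) and induction, $\varphi_t$ is the conditional law of $x_t$ given $y_1,\dots,y_t$. Thus $V$ is unchanged if $c(x_t,a_t)$ is replaced by $\widehat c(\varphi_t,a_t)$, as in [7, (2.9)]. Our proofs do not need this fact. For Borel $u\ge0$, define

$$Lu(\varphi,a):=\widehat c(\varphi,a)+\alpha\int u(\varphi')\,\widehat P(d\varphi'|\varphi,a),\qquad Tu(\varphi):=\inf_{a\in A}Lu(\varphi,a).$$

**Assumption 2.3.**

(a) *Some filtering function $H$ is continuous on an open set $U\subset\mathbb P(X)\times A\times Y$ such that, for each $(\varphi,a)$, we have $(\varphi,a,y)\in U$ for $\widehat q(\cdot|\varphi,a)$-almost every $y$.*

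(b) *For some $\beta\in[1,1/\alpha)$ and all $(\varphi,a)$,*

$$\int\widehat w(\varphi')\,\widehat P(d\varphi'|\varphi,a)\le\beta\,\widehat w(\varphi).\tag{2.4}$$

In [7], $U$ is the whole space. We allow a smaller set because the denominator in Bayes' formula may vanish.

Let $\mathbb P_w:=\{\varphi:\widehat w(\varphi)<\infty\}$. Let $\mathbb B_w$ be the space of real Borel functions $u$ on $\mathbb P_w$ with $\|u\|_w:=\sup|u|/\widehat w<\infty$. If $\widehat w$ is real-valued, as it is written in [7], then $\mathbb P_w=\mathbb P(X)$ and $\mathbb B_w$ is the space used there. For unbounded $w$, it is on $\mathbb P_w$ that this norm makes sense. By (2.4), $\widehat P(\mathbb P_w|\varphi,a)=1$ for $\varphi\in\mathbb P_w$, and $Lu$ and $Tu$ are well defined and finite there for $u\in\mathbb B_w$.

**Theorem 2.4.** *Under Assumptions 2.2 and 2.3:*

(a) *$V^*$ satisfies the Bellman equation*

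$$V^*(\varphi)=\min_{a\in A}\Big[\widehat c(\varphi,a)+\alpha\int V^*(\varphi')\,\widehat P(d\varphi'|\varphi,a)\Big],\qquad\varphi\in\mathbb P(X),\tag{2.5}$$

*and its restriction to $\mathbb P_w$ is the only solution in $\mathbb B_w$.*

(b) *$V^*$ is l.s.c. on $\mathbb P(X)$.*

(c) *Some Borel map $f^*:\mathbb P(X)\to A$ attains the minimum in (2.5) at every $\varphi$, and the policy $a_t=f^*(\varphi_t)$ is optimal for every initial law.*

**The limiting PO system.** For the family (1.2) we use the following hypothesis.

**Assumption 2.5.** *$X=\mathbb R^{d_1}$ and $Y=\mathbb R^{d_2}$. The functions $F_n$ and $G_n$ are continuous for all $n\in\mathbb N\cup\{\infty\}$ and satisfy (1.3). The noise $\eta_0$ has a bounded continuous Lebesgue density $g$.*

**Theorem 2.6.** *Let Assumption 2.5 hold. Suppose that the systems (1.2) with $n$ finite satisfy Assumptions 2.2 and 2.3(b), with $c$, $C$, $w$ and $\beta$ independent of $n$, as in [7]. Then all conclusions of Theorem 2.4 hold for $n=\infty$.*

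The statement in [7] also requires $\xi_0$ to have a bounded continuous density. Unless $c$ is bounded and continuous, it further requires finite measures $\gamma_{\varphi,a}$ such that

$$\widehat P_n(\cdot|\varphi,a)\le\gamma_{\varphi,a}\qquad\text{for all }n\in\mathbb N,\tag{2.6}$$

where a subscript $n$ refers to the $n$th system. Neither requirement is needed here.

## 3 Proof of Theorem 2.4

For a policy $\pi$ and $y\in Y$, let $\pi^y$ be the continuation of $\pi$ after $y_1=y$ has been observed:

$$\pi^y_t(y_1,\dots,y_t):=\pi_{t+1}(y,y_1,\dots,y_t).$$

**Lemma 3.1.** *For $N\in\mathbb N\cup\{\infty\}$ and $a=\pi_0$,*

$$V^{N+1}(\pi,\varphi)=\widehat c(\varphi,a)+\alpha\int V^N\big(\pi^y,H(\varphi,a,y)\big)\,\widehat q(dy|\varphi,a).\tag{3.1}$$

**Proof.** Put $h(x',y):=V^N(\pi^y,\delta_{x'})$. By (2.1), $h$ is Borel and $V^N(\pi^y,\psi)=\int h(x',y)\,\psi(dx')$ for every $\psi\in\mathbb P(X)$. Again by (2.1), the terms with $t\ge1$ in $V^{N+1}(\pi,\varphi)$ add up to $\alpha$ times the left side of (2.2). The right side of (2.2) is the integral in (3.1). ∎

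The next two lemmas say that integration and minimization preserve lower semicontinuity. In both, $Z$ is a Borel space.

**Lemma 3.2.** *Let $\kappa(de|z)$ be a weakly continuous kernel on a Borel space $E$ given $Z$. If $h:Z\times E\to[0,\infty]$ is l.s.c., then so is $z\mapsto\int h(z,e)\,\kappa(de|z)$. If $h$ is real, bounded and continuous, then this integral is continuous.*

**Proof.** Let $d$ be the sum metric on $Z\times E$. The functions

$$h_k(p):=\inf_{p'}\big[\min\{h(p'),k\}+k\,d(p,p')\big]$$

are bounded and $k$-Lipschitz, and they increase to $h$ because $h$ is l.s.c. If $z_j\to z$, then $h_k(z_j,\cdot)\to h_k(z,\cdot)$ uniformly and $\kappa(\cdot|z_j)\to\kappa(\cdot|z)$ weakly. Hence the integral of $h_k$ is continuous in $z$. By monotone convergence, the integral of $h$ is a supremum of continuous functions, and so is l.s.c. For the last assertion, apply this to $\sup|h|\pm h$. ∎

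**Lemma 3.3.** *If $h:Z\times A\to[0,\infty]$ is l.s.c., then $\min_ah(\cdot,a)$ is l.s.c., and the minimum is attained by a Borel map $f:Z\to A$.*

**Proof.** For nonempty compact $K\subset A$, put $m_K(z):=\min_{a\in K}h(z,a)$. Given $z_j\to z$, take a subsequence along which $m_K(z_j)$ tends to its lower limit and the minimizers converge to some $a\in K$. That lower limit is at least $h(z,a)\ge m_K(z)$. Thus $m_K$ is l.s.c.

Every nonempty compact metric space is a continuous image of the Cantor set $\Delta\subset[0,1]$ [10, Theorem 4.18]. Let $p:\Delta\to A$ be continuous and onto, and let $\rho(z)$ be the least point of the nonempty closed set $\{s\in\Delta:h(z,p(s))\le m_A(z)\}$. For $r\in[0,1]$, the set

$$\{\rho\le r\}=\{m_{p(\Delta\cap[0,r])}=m_A\}$$

is Borel. Take $f:=p\circ\rho$. ∎

**Lemma 3.4.** *If $u:\mathbb P(X)\to[0,\infty]$ is l.s.c., then $Tu$ is l.s.c., and there is a Borel map $f$ with $Tu(\varphi)=Lu(\varphi,f(\varphi))$ for all $\varphi$.*

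**Proof.** Let $h:=u\circ H$ on $U$ and $h:=0$ off $U$. Since $U$ is open and $u\ge0$, the function $h$ is l.s.c. By Assumption 2.3(a),

$$Lu(\varphi,a)=\int\Big[c(x,a)+\alpha\iint h(\varphi,a,y)\,Q(dy|x')P(dx'|x,a)\Big]\varphi(dx).$$

Applying Lemma 3.2 to the three integrals in turn shows that $Lu$ is l.s.c. Now use Lemma 3.3. ∎

**Proof of (2.5), (b) and (c).** Let $v$ be the supremum of all l.s.c. functions $u$ with $0\le u\le V^*$. Then $v$ is the largest such function. Note that $V^*$ need not be known to be measurable.

Since $V(\pi^y,\cdot)\ge v$, formula (3.1) with $N=\infty$ gives

$$V(\pi,\varphi)\ge Lv(\varphi,\pi_0)\ge Tv(\varphi)\qquad\text{for every }\pi.$$

Thus $Tv\le V^*$. By Lemma 3.4, $Tv$ is l.s.c., so the maximality of $v$ yields

$$Tv\le v.\tag{3.2}$$

Let $f^*$ be the map given by Lemma 3.4 for $u=v$. Let $\pi[\varphi]$ be the policy $a_t=f^*(\varphi_t)$, with (2.3) started at $\varphi$. Its continuation is $\pi[\varphi]^y=\pi[H(\varphi,f^*(\varphi),y)]$. We claim that

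$$V^N(\pi[\varphi],\varphi)\le Tv(\varphi)\qquad\text{for all }\varphi\text{ and all }N\in\mathbb N.$$

This is clear for $N=0$. If it holds for $N$, then by (3.2) the integrand in (3.1) is at most $v(H(\varphi,f^*(\varphi),y))$. Hence

$$V^{N+1}(\pi[\varphi],\varphi)\le Lv(\varphi,f^*(\varphi))=Tv(\varphi),$$

which proves the claim. Letting $N\to\infty$, we obtain

$$V^*(\varphi)\le V(\pi[\varphi],\varphi)\le Tv(\varphi)\le v(\varphi)\le V^*(\varphi).$$

Equality therefore holds throughout. So $V^*=v$ is l.s.c., it satisfies (2.5) with minimizer $f^*$, and $\pi[\varphi]$ is optimal. ∎

**Proof of the rest of (a).** Let $M:=C/(1-\alpha\beta)$, so that $C+\alpha\beta M=M$. By (3.1), (2.4) and induction, $V^N(\pi,\cdot)\le M\widehat w$ for all $\pi$ and all finite $N$. Hence $V^*\le M\widehat w$, and $V^*$ restricts to an element of $\mathbb B_w$.

If $u\in\mathbb B_w$ and $u=Tu$, then on $\mathbb P_w$

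$$|u-V^*|\le\sup_a|Lu(\cdot,a)-LV^*(\cdot,a)|\le\alpha\beta\,\|u-V^*\|_w\,\widehat w.$$

As $\alpha\beta<1$, this forces $\|u-V^*\|_w=0$. ∎

Finally, suppose that $\varphi$ is the law of $x_0$ before $y_0$ is observed, and that policies may use $y_0$. Let $\varphi^{y_0}$ be the conditional law of $x_0$ given $y_0$. Conditioning as in Lemma 3.1 shows that such a policy costs $E[V(\pi^{y_0},\varphi^{y_0})]\ge E[V^*(\varphi^{y_0})]$. Equality holds for $a_t=f^*(\varphi_t)$ with $\varphi_0=\varphi^{y_0}$, so the same rule is optimal.

## 4 Proof of Theorem 2.6

The limiting system satisfies Assumption 2.2 because $F_\infty$ and $G_\infty$ are continuous. By Theorem 2.4, it remains to check Assumption 2.3.

**Lemma 4.1.** *Each system (1.2), including $n=\infty$, satisfies Assumption 2.3(a).*

**Proof.** Fix $n$ and drop it from the notation. Define the finite measure

$$\sigma(\varphi,a,y)(B):=\int_X\int_Bg(y-G(x'))\,P(dx'|x,a)\,\varphi(dx),$$

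and let $m(\varphi,a,y)$ be its total mass. For bounded continuous $u$, two applications of Lemma 3.2 show that $\int u\,d\sigma(\varphi,a,y)$ is continuous in $(\varphi,a,y)$. Hence $U:=\{m>0\}$ is open, and $H:=\sigma/m$ is continuous on $U$. Put $H(\varphi,a,y):=\varphi$ off $U$. Then $H$ is Borel and $\sigma=mH$ everywhere.

Since $Q(dy|x')=g(y-G(x'))\,dy$, Tonelli's theorem turns the left side of (2.2) into

$$\iint h(x',y)\,\sigma(\varphi,a,y)(dx')\,dy=\iint h(x',y)\,H(\varphi,a,y)(dx')\,m(\varphi,a,y)\,dy.$$

Taking $h$ independent of $x'$ gives $\widehat q(dy|\varphi,a)=m(\varphi,a,y)\,dy$. This proves (2.2), and shows that $m(\varphi,a,y)>0$ for $\widehat q(\cdot|\varphi,a)$-almost every $y$. ∎

For Assumption 2.3(b), let $\mu$ be the law of $\xi_0$. Taking $h(x',y)=w(x')$ in (2.2) gives, for every $n\le\infty$,

$$\int\widehat w(\varphi')\,\widehat P_n(d\varphi'|\varphi,a)=\iint w\big(F_n(x,a)+s\big)\,\mu(ds)\,\varphi(dx).$$

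For finite $n$ this is at most $\beta\widehat w(\varphi)$. The integrands on the right converge pointwise to the one for $n=\infty$, by (1.3) and the continuity of $w$. Fatou's lemma gives the same bound for $n=\infty$, and Theorem 2.6 follows. ∎

## 5 Concluding remarks

The weight $w$ was used only for the assertions about $\mathbb B_w$. The Bellman equation and parts (b) and (c) of Theorem 2.4 therefore hold without any growth condition, with $V^*$ possibly infinite. This applies to the limiting system as well.

The proof of Theorem 2.6 in the working paper [7] passes through the claim that $V_n^*\to V_\infty^*$, numbered (4.3) there. That claim is not part of the theorem, and it can fail under the theorem's hypotheses. Related failures of continuity under convergence of transition kernels are given by Kara and Yüksel [9].

For an example, let $A=[0,1]$ and

$$b_n(a):=\max\{0,\,1-|(n+2)a-2|\}.$$

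Then $b_n(2/(n+2))=1$, while for each fixed $a$ we have $b_n(a)=0$ for all large $n$. Take $X=Y=\mathbb R$, standard Gaussian noises, and

$$F_n(x,a)=b_n(a),\qquad F_\infty=0,\qquad G_n=G_\infty=0,\qquad c(x,a)=(1+e^x)^{-1},$$

with $w\equiv1$ and $\beta=1$. Here $\widehat P_n(\cdot|\varphi,a)$ is the point mass at the normal law with mean $b_n(a)$ and variance $1$. For fixed $a$ only finitely many distinct such measures occur, so even (2.6) holds. The function $\ell(b):=E[(1+e^{b+\xi_0})^{-1}]$ is strictly decreasing, and hence

$$V_n^*-V_\infty^*=\frac{\alpha}{1-\alpha}\,\big(\ell(1)-\ell(0)\big)<0\qquad\text{for every finite }n.$$

The same functions show that Lemmas 3.1 and 3.2 of [7], which combine pointwise convergence of integrands with weak convergence of measures, fail as stated. Indeed, $1-b_n\to1$ pointwise and $\delta_{2/(n+2)}\to\delta_0$ weakly, but $\int(1-b_n)\,d\delta_{2/(n+2)}=0$. The proof above avoids this difficulty because its integrands are jointly semicontinuous, and the limit in $n$ is taken under a fixed measure.

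## References

[1] D.P. Bertsekas and S.E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[2] B. Bouchard and N. Touzi, "Weak dynamic programming principle for viscosity solutions", *SIAM J. Control Optim.* **49** (2011), 948-962.

[3] E.A. Feinberg, P.O. Kasyanov and N.V. Zadoianchuk, "Average cost Markov decision processes with weakly continuous transition probabilities", *Math. Oper. Res.* **37** (2012), 591-607.

[4] E.A. Feinberg, P.O. Kasyanov and M.Z. Zgurovsky, "Partially observable total-cost Markov decision processes with weakly continuous transition probabilities", *Math. Oper. Res.* **41** (2016), 656-681.

[5] O. Hernández-Lerma, *Adaptive Markov Control Processes*, Springer-Verlag, New York, 1989.

[6] O. Hernández-Lerma and J.B. Lasserre, *Further Topics on Discrete-Time Markov Control Processes*, Springer-Verlag, New York, 1999.

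[7] O. Hernández-Lerma and R. Romera, "Limiting discounted-cost control of partially observable stochastic systems", Working Paper 99-87, Universidad Carlos III de Madrid, 1999. (All numbering and comments refer to this version.)

[8] A.D. Kara, N. Saldi and S. Yüksel, "Weak Feller property of non-linear filters", *Syst. Control Lett.* **134** (2019); arXiv:1812.05509.

[9] A.D. Kara and S. Yüksel, "Robustness to incorrect system models in stochastic control", *SIAM J. Control Optim.* **58** (2020); arXiv:1803.06046.

[10] A.S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

[11] W.J. Runggaldier and L. Stettner, *Approximations of Discrete Time Partially Observed Control Problems*, Applied Mathematics Monographs CNR **6**, Giardini, Pisa, 1994.

[12] R.E. Strauch, "Negative dynamic programming", *Ann. Math. Statist.* **37** (1966), 871-890.

[13] Ó. Vega-Amaya and F. Luque-Vásquez, "A note on the policy iteration algorithm for discounted Markov decision processes for a class of semicontinuous models", arXiv:2307.07038, 2023.
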